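\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\begin{document}

\title{A Scalar Proof of the Concavity of the Classical-Quantum Auxiliary Function for $s\geq 0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Hsieh showed that the auxiliary function $E_0(s,P)$ of a classical-quantum channel with a finite input alphabet is concave in $s\geq 0$. We derive their theorem from the spectral theorem and H\"older's inequality for numbers. Once a suitable orthonormal basis is fixed, Gallager's classical argument applies unchanged, and non-commutativity costs one extra application of Jensen's inequality. The output states may be singular and may act on any separable Hilbert space; no approximation argument is needed.
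\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $Q(y|x)$ be a classical channel between finite alphabets $\mathcal{X}$ and $\mathcal{Y}$, and let $P$ be a probability distribution on $\mathcal{X}$. Gallager's \emph{auxiliary function} is
\begin{equation} \label{eq:classical}
E_0^{Q}(s,P) \triangleq -\log \sum_{y\in\mathcal{Y}} \left( \sum_{x\in\mathcal{X}} P(x)\, Q(y|x)^{\frac{1}{1+s}} \right)^{1+s}, \qquad s\geq 0.
\end{equation}
The supremum of $E_0^Q(s,P)-sR$ over $P$ and $0\leq s\leq 1$ is the random coding exponent at rate $R$, and the supremum over $P$ and all $s\geq 0$ is the sphere-packing exponent. The study of both optimizations rests on the concavity of $E_0^Q(s,P)$ in $s$, which follows from two applications of H\"older's inequality \cite[Theorem 5.6.3 and Appendix 5B]{Gal68}.

A \emph{classical-quantum channel} $W$ assigns to each $x\in\mathcal{X}$ a density operator $W_x$ on a Hilbert space $\mathcal{H}$. Its auxiliary function \cite{BH98,Hol00} is
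\begin{equation} \label{eq:E0}
E_0(s,P) \triangleq -\log \Tr\left[ \left( \sum_{x\in\mathcal{X}} P(x)\, W_x^{\frac{1}{1+s}} \right)^{1+s} \right], \qquad s\geq 0,
\end{equation}
and it plays the corresponding role in quantum error exponents \cite{BH98,Dal13}. Holevo \cite{Hol00} conjectured that it is concave in $s$. Fujii, Nakamoto and Yanagi \cite{FNY06} confirmed this for $0\leq s\leq 1$. Cheng and Hsieh \cite{CH16} obtained the whole range $s\geq 0$ by lifting Gallager's argument to operators. Their proof uses the joint concavity of operator geometric means, a log-majorization for these means, an inequality of Araki--Lieb--Thirring type and the matrix H\"older inequality, followed by a limit for singular states.

Other routes are known. The theorem is contained in a more general log-convexity result of Bourin and Lee \cite[Corollary 3.6 and Theorem 5.2]{BL16}, which is proved by log-majorization and also covers $-1<s<0$. Cheng, Gao and Hsieh \cite{CGH22} treated that negative range by complex interpolation. The simplest earlier proof that we know of, and the closest to ours, is due to Mosonyi and Ogawa \cite[Appendix B]{MO17}. For the function in Eq.~\eqref{eq:E0}, it amounts to combining the quantum Sibson identity
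\begin{equation} \label{eq:sibson}
-E_0(s,P) = \max_{\sigma}\; (1+s)\log \sum_{x\in\mathcal{X}} P(x) \Tr\left[ W_x^{\frac{1}{1+s}} \sigma^{\frac{s}{1+s}} \right],
\end{equation}
where $\sigma$ ranges over density operators, with two convexity statements. The first is that $\psi(\alpha)=\log\Tr[\rho^\alpha\tau^{1-\alpha}]$ is convex for any two states $\rho,\tau$. The second is that convexity passes from $\psi$ to $s\mapsto(1+s)\psi(1/(1+s))$. Together they exhibit $-E_0$ as a maximum of convex functions.

Here we show that neither the operator means nor the identity \eqref{eq:sibson} is needed. To verify concavity at a point $s$, we diagonalize the sum in Eq.~\eqref{eq:E0} at that point, and keep the same basis at all other values of the parameter. The diagonal entries of the sum are then moments of ordinary random variables, so Gallager's two H\"older inequalities apply to them directly. Jensen's inequality converts the result back into traces. The proof is a chain of three scalar inequalities. It involves no R\'enyi divergence, no optimization over states, and no product of two non-commuting operators.

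Both ingredients are old. The H\"older steps are Gallager's, and we use the same exponents as Refs.~\cite{Gal68,CH16}. Fixing an eigenbasis is a standard way to prove the convexity and log-convexity of trace functions $A\mapsto\Tr f(A)$; see Lieb and Pedersen \cite[Section 1]{LP02}. Our contribution is the observation that this device also works for Eq.~\eqref{eq:E0}, where the operator depends non-linearly on $s$ and the function $f$ varies with $s$ as well.

Section~\ref{sec:tools} records the two elementary lemmas that we use. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Technical Tools} \label{sec:tools}

Throughout, $\mathcal{H}$ is a separable Hilbert space, and all index sets are finite or countable. A density operator is a positive semi-definite operator of unit trace. By the spectral theorem, every compact positive semi-definite operator on $\mathcal{H}$ has an \emph{eigenbasis}, that is, an orthonormal basis of $\mathcal{H}$ consisting of its eigenvectors. In finite dimensions the word ``compact'' can be ignored.

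\begin{lemm}[H\"older's Inequality {\cite[Chapters II and V]{HLP52}}] \label{lemm:holder}
Let $m_k,a_k,b_k\geq 0$ with $\sum_k m_ka_k$ and $\sum_k m_kb_k$ finite, and let $0<\theta<1$. Then
\begin{equation} \label{eq:holder}
\sum_k m_k\, a_k^{\theta}\, b_k^{1-\theta} \leq \left(\sum_k m_k a_k\right)^{\theta} \left(\sum_k m_k b_k\right)^{1-\theta}.
\end{equation}
\end{lemm}

If $\sum_k m_k=1$, taking $b_k=1$ and $\theta=1/p$ and replacing $a_k$ by $a_k^p$ gives Jensen's inequality for powers, whose case $p=1$ is trivial:
\begin{equation} \label{eq:jensen}
\left(\sum_k m_k a_k\right)^{p} \leq \sum_k m_k a_k^{p}, \qquad p\geq 1.
\end{equation}
The second lemma is a sum of instances of Eq.~\eqref{eq:jensen}. We include its standard proof.

\begin{lemm}[Peierls' Inequality; see {\cite[Eq.~(1)]{LP02}}] \label{lemm:peierls}
Let $A$ be compact and positive semi-definite, let $p\geq 1$, and let $\{e_y\}$ be an orthonormal basis of $\mathcal{H}$. Then
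\begin{equation}
\sum_y \langle e_y, A e_y\rangle^{p} \leq \Tr\left[A^p\right],
\end{equation}
where infinite values are allowed. Equality holds if $\{e_y\}$ is an eigenbasis of $A$.
\end{lemm}

\begin{proof}
Let $\{v_k\}$ be an eigenbasis of $A$ with eigenvalues $a_k$. With $m_k=|\langle e_y,v_k\rangle|^2$, Eq.~\eqref{eq:jensen} reads $\langle e_y,Ae_y\rangle^p\leq\langle e_y,A^pe_y\rangle$. This is an equality if $e_y$ is an eigenvector of $A$. Now sum over $y$.
\end{proof}

\section{Main Result} \label{sec:main}

Let $\{u_{x,i}\}_i$ be an eigenbasis of $W_x$, with eigenvalues $w_{x,i}\in[0,1]$. For $p\geq 1$, write
\begin{equation}
A_p \triangleq \sum_{x\in\mathcal{X}} P(x)\, W_x^{1/p}, \qquad F(p) \triangleq \Tr\left[(A_p)^p\right],
\end{equation}
so that $E_0(s,P)=-\log F(1+s)$. The operator $A_p$ is non-zero, positive semi-definite and compact, because each $W_x^{1/p}$ is and $\mathcal{X}$ is finite.

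\begin{theo}[Cheng and Hsieh \cite{CH16}] \label{theo:main}
Let $\mathcal{X}$ be a finite set, $P$ a probability distribution on $\mathcal{X}$, and $\{W_x\}_{x\in\mathcal{X}}$ arbitrary density operators on a separable Hilbert space. Then $s\mapsto E_0(s,P)$ is finite and concave on $[0,\infty)$.
\end{theo}

\begin{proof}
Fix $t\geq 1$ and an eigenbasis $\{e_y\}$ of $A_t$. For every $p\geq 1$, the diagonal entries of $A_p$ in this basis are
\begin{equation} \label{eq:diagonal}
a_y(p) \triangleq \langle e_y, A_p e_y\rangle = \sum_{x,i} m_y(x,i)\, w_{x,i}^{1/p},
\qquad m_y(x,i) \triangleq P(x)\,|\langle e_y,u_{x,i}\rangle|^2 .
\end{equation}
Each $m_y$ is a probability distribution that does not depend on $p$. Eq.~\eqref{eq:jensen} gives $a_y(t)^t\leq a_y(1)$, and summing over $y$ gives $0<F(t)\leq\Tr[A_1]=1$. Since $t$ was arbitrary, $E_0$ is finite.

Now suppose that $t=\theta l+(1-\theta)r$ with $l,r\geq 1$ and $0<\theta<1$. Put $\lambda=\theta l/t$, so that $1-\lambda=(1-\theta)r/t$ and $w^{1/t}=(w^{1/l})^{\lambda}(w^{1/r})^{1-\lambda}$ for all $w\geq 0$. Lemma~\ref{lemm:holder} with the weights $m_y$ yields
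\begin{equation} \label{eq:entry}
a_y(t) \leq a_y(l)^{\lambda}\, a_y(r)^{1-\lambda}.
\end{equation}
Therefore
\begin{align*}
F(t) = \sum_y a_y(t)^t
&\leq \sum_y a_y(l)^{l\theta}\, a_y(r)^{r(1-\theta)} && \text{by Eq.~\eqref{eq:entry}}\\
&\leq \left(\sum_y a_y(l)^{l}\right)^{\theta} \left(\sum_y a_y(r)^{r}\right)^{1-\theta} && \text{by Lemma~\ref{lemm:holder}}\\
&\leq F(l)^{\theta}\, F(r)^{1-\theta} && \text{by Lemma~\ref{lemm:peierls}.}
\end{align*}
Thus $\log F$ is convex on $[1,\infty)$, as required.
\end{proof}

The following remark is not needed for the proof, but it explains why the classical argument suffices.

\begin{rema} \label{rema:envelope}
If $d=\dim\mathcal{H}$ is finite, then $E_0(\cdot,P)$ is a pointwise minimum of classical auxiliary functions. Consider the classical channel
\begin{equation}
Q(y|x,\pi) \triangleq w_{x,\pi(y)}, \qquad y\in\{1,\ldots,d\},
\end{equation}
whose input is a letter $x$ together with a permutation $\pi$ of $\{1,\ldots,d\}$. For each orthonormal basis $e=\{e_y\}$ and each $x$, the matrix $(|\langle e_y,u_{x,i}\rangle|^2)_{y,i}$ is doubly stochastic. Birkhoff's theorem \cite[Theorem II.2.3]{Bha97} states that every such matrix is a convex combination of permutation matrices. Hence there is a distribution $q_{e,x}$ on permutations with $|\langle e_y,u_{x,i}\rangle|^2=\sum_{\pi:\,\pi(y)=i}q_{e,x}(\pi)$. Setting $P_e(x,\pi)\triangleq P(x)\,q_{e,x}(\pi)$, we get
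\begin{equation}
\langle e_y,A_pe_y\rangle=\sum_{x,\pi}P_e(x,\pi)\,Q(y|x,\pi)^{1/p}, \qquad p\geq 1.
\end{equation}
Lemma~\ref{lemm:peierls} now gives
\begin{equation}
E_0(s,P)=\min_{e}\, E_0^{Q}(s,P_e), \qquad s\geq 0,
\end{equation}
where neither $Q$ nor the family $\{P_e\}$ depends on $s$.
\end{rema}

\section{Conclusion} \label{sec:conclusion}

The concavity of $E_0(s,P)$ on $s\geq 0$ follows from Gallager's scalar argument, carried out in one eigenbasis, together with Jensen's inequality. Non-commutativity affects only the last step of the chain: if the states commute and $\{e_y\}$ is a common eigenbasis, that step is an equality and the proof is the classical one. The same step is where the hypothesis $s\geq 0$ enters the chain, since Lemma~\ref{lemm:peierls} is reversed for $0<p<1$. For the range $-1<s<0$ and for the auxiliary functions of other R\'enyi divergences, both of which lie outside the theorem of Ref.~\cite{CH16}, we refer to Refs.~\cite{BL16,CGH22,MO17}.

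\end{document}
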